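# Why do fluctuating spectral densities reduce filtering error? Short proofs of two results of Stein

Claude

*Autonomous unpublished manuscript*

**Abstract**

In kriging, a screening effect occurs when observations far from the predictand add little to those near it. To study when this effect fails, Stein (2015) considered an isotropic process on $\mathbb{R}^d$ that is observed everywhere with vanishing white noise and whose spectral tail area is asymptotic to a power. His main result assumes that, at high frequencies, the spectral density is bounded by a multiple of the matching power law but differs substantially from it in mean square. It concludes that the optimal prediction error is smaller than under the power law, by a factor bounded away from 1. This note proves that result at full strength from one algebraic identity and one use of dominated convergence. Among densities with such a tail area, the same argument gives a necessary and sufficient condition for the conclusion. Stein's formula for the limiting ratio under a regular periodic modulation also gets a short proof, by averaging over the phase of the modulation.

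*Keywords:* Kriging; screening effect; Wiener filter; isotropic process; white noise

## 1. Introduction

Let $Z$ be a weakly stationary random field on $\mathbb{R}^d$, and let $e(S)$ be the error of the best linear predictor of $Z(0)$ from observations on a set $S$. Given sets $N_\epsilon$ of near sites and $F_\epsilon$ of far sites, an asymptotic screening effect means that

$$\lim_{\epsilon\downarrow0}\frac{Ee(N_\epsilon\cup F_\epsilon)^2}{Ee(N_\epsilon)^2}=1. \tag{1}$$

Stein (2002, 2011) proved (1) for certain designs under conditions that make the spectral density change slowly at high frequencies. Porcu et al. (2020) obtained screening for some compactly supported covariances. The first general results in the opposite direction are those of Stein (2015), who supposed that $Z$ is observed on all of $\mathbb{R}^d$ with white noise. A small-noise formulation also appears in Ramm (2005, Ch. 5).

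To describe these results, let $A_d$ be the area of the unit sphere in $\mathbb{R}^d$ and put $d\mu=A_du^{d-1}du$ on $(0,\infty)$. An isotropic spectral density is a function $f\ge0$ with $\int f\,d\mu<\infty$. For any measurable $k\geq 0$, define

$$T_k(u)=\int_u^\infty k\,d\mu,\qquad V_\epsilon(k)=\int_0^\infty\frac{\epsilon k}{\epsilon+k}\,d\mu. \tag{2}$$

If $Z$ has spectral density $f$ and the noise is independent of $Z$ with spectral density $\epsilon$, then $V_\epsilon(f)$ is the mean squared error of the optimal linear predictor of $Z(0)$ (Wiener, 1949). Suppose that, for some positive $C$ and $\alpha$,

$$u^\alpha T_f(u)\to C\quad\text{as }u\to\infty. \tag{3}$$

Throughout, $m=\alpha+d$ and $g(u)=\bar Cu^{-m}$, where $\bar C=\alpha C/A_d$. Thus $g$ is the power law with $T_g(u)=Cu^{-\alpha}$.

Although $f$ and $g$ have asymptotically equal tail areas, they need not give asymptotically equal errors. The main result of Stein (2015), his Proposition 2, gives conditions on the fluctuations of $f$ about $g$ under which $\limsup_{\epsilon\downarrow0} V_\epsilon(f)/V_\epsilon(g)<1$. His Proposition 3 finds the limit of this ratio for periodically modulated densities. I know of no proofs of these results other than the original ones.

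The original proof of the main result applies different Taylor bounds on the two sides of a cutoff frequency. It then integrates the linear term by parts, introduces a monotone envelope for $T_f-T_g$, and estimates the outcome separately over three frequency ranges. The proof here keeps Stein's plan of expanding about $g$, but needs neither the Taylor bounds, nor the envelope, nor the three estimates. The expansion is exact, and its linear term is an average of $T_g-T_f$ against a fixed weight.

The original proof of the limit formula cuts the frequency axis into periods and then controls an infinite Riemann sum. The proof here uses a different idea. Shifting the phase of the modulation hardly changes the error, and the average over all phases can be computed exactly.

Section 2 gives the two elementary calculations on which the proofs rest. Section 3 states the results, and Section 4 discusses the methods and their sources. The proofs are in the Appendix and use no result from Stein (2015).

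## 2. Two instructive calculations

The first calculation concerns power laws. For $p>0$, the substitution $u=(p/\epsilon)^{1/m}t$ gives

$$V_\epsilon(pu^{-m})=Kp^{d/m}\epsilon^{\alpha/m},\qquad K=A_d\int_0^\infty\frac{t^{d-1}}{1+t^m}\,dt\in(0,\infty), \tag{4}$$

and this also holds for $p=0$. The value of $K$ is never needed. Define $\lambda=\lambda(\epsilon)$ by $g(\lambda)=\epsilon$, so that $\lambda\to\infty$ as $\epsilon\downarrow0$. Then

$$V_\epsilon(g)=K\epsilon\lambda^d=K\bar C\lambda^{-\alpha}. \tag{5}$$

The second calculation compares the integrands of $V_\epsilon(g)$ and $V_\epsilon(f)$. With $w=\epsilon^2/(\epsilon+g)^2$,

$$\frac{\epsilon g}{\epsilon+g}-\frac{\epsilon f}{\epsilon+f}=w(g-f)+w\,\frac{(f-g)^2}{\epsilon+f}, \tag{6}$$

because both sides equal $\epsilon^2(g-f)/\{(\epsilon+f)(\epsilon+g)\}$.

This identity has a simple meaning. Consider the filter that is optimal for $g$, whose transfer function is $g/(\epsilon+g)$. The first term on the right of (6) is the reduction in the error of this fixed filter when the spectral density changes from $g$ to $f$. The second is the further reduction from switching to the filter that is optimal for $f$.

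## 3. Main Results

The first proposition is the main result of Stein (2015). He assumes that the expression in (8) is bounded above as well as below, but only the lower bound is used here.

**Proposition 1** (Stein, 2015, Proposition 2). *Suppose the isotropic spectral density $f$ satisfies (3),*

$$\limsup_{u\to\infty}\frac{f(u)}{g(u)}<\infty \tag{7}$$

*and*

$$\liminf_{u\to\infty}\;u^{2\alpha+d}\int_u^\infty(f-g)^2\,d\mu>0. \tag{8}$$

*Then*

$$\limsup_{\epsilon\downarrow0}\frac{V_\epsilon(f)}{V_\epsilon(g)}<1. \tag{9}$$

For a periodically modulated density, the ratio has an explicit limit. Stein's statement also assumes (3) and $\rho(0)=0$, neither of which is needed.

**Proposition 2** (Stein, 2015, Proposition 3). *Let $P$ be bounded, measurable and nonnegative, with period 1 and $\bar C=\int_0^1P(t)\,dt>0$, and let $g(u)=\bar Cu^{-m}$. Let $\rho$ have a positive derivative on $[0,\infty)$, with*

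$$u\rho'(u)\to\infty\quad\text{as }u\to\infty \tag{10}$$

*and*

$$\frac{\rho'(t_n)}{\rho'(s_n)}\to1\quad\text{whenever }s_n\to\infty\text{ and }t_n/s_n\to1. \tag{11}$$

*If the isotropic spectral density $f$ satisfies*

$$u^mf(u)-P(\rho(u))\to0\quad\text{as }u\to\infty, \tag{12}$$

*then*

$$\lim_{\epsilon\downarrow0}\frac{V_\epsilon(f)}{V_\epsilon(g)}=\bar C^{-d/m}\int_0^1P(t)^{d/m}\,dt.$$

One of Stein's examples is the triangular model on $\mathbb{R}$, with $f(u)=(1-\cos u)/(\pi u^2)$. Here $\alpha=d=1$, and the limit is $\int_0^1(1-\cos2\pi t)^{1/2}dt=2\sqrt2/\pi$.

Because (6) is exact, it also shows precisely how much fluctuation (9) requires. The next result appears to be new. It is not used in proving the other two.

**Proposition 3.** *Suppose the isotropic spectral density $f$ satisfies (3). Then (9) holds if and only if*

$$\liminf_{u\to\infty}\;u^\alpha\int_u^\infty|f-g|\,d\mu>0. \tag{13}$$

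### 3.1. Relation to screening effect

These propositions compare two models on one observation set, whereas (1) compares two observation sets under one model. Stein (2015, Section 3.1) connects the two questions for the triangular model and one other model on $\mathbb{R}$, using equivalence of Gaussian measures, and he conjectures a general connection. His argument needs only the statement of Proposition 1, so it is unaffected by the change of proof. The conjecture is not addressed here.

The proof does show where the gain in (9) comes from. By (A.2) below, under (3) the filter designed for $g$ has asymptotically the same error under $f$ as under $g$. To first order, the whole gain comes from adapting the filter to the fluctuations of $f$.

## 4. Discussion

For Proposition 1, the idea that (3) disposes of the linear term while (7) and (8) keep the quadratic term from vanishing is due to Stein (2015). The simplification comes from two standard devices. Identity (6) is the usual completion of the square for a mismatched Wiener filter; see Poor (1980) for filtering with uncertain spectra. Step (A.2), which replaces Stein's integration by parts and the estimates that follow it, is an Abelian argument of the kind common in regular variation (Bingham et al., 1987). It works because $w$ is an increasing function of $u/\lambda$ alone.

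Proposition 2 is related to Fejér's extension of the Riemann–Lebesgue lemma to periodic functions; see Kahane (1980) for results of that type. The phase shift used below is modeled on the classical proof of the Riemann–Lebesgue lemma by translation. It also explains the hypotheses on $\rho$. Conditions (10) and (11) ensure, respectively, that a shift of phase changes $u$ and $du$ by factors tending to 1.

All three results are limited to isotropic processes observed on the whole of $\mathbb{R}^d$. Discrete observations would require further arguments.

## Appendix A. Proofs

*Proof of Proposition 1:* Both $wf\le f$ and $wg\le\epsilon g/(\epsilon+g)$ are $\mu$-integrable, so integrating (6) gives

$$V_\epsilon(g)-V_\epsilon(f)=\int w(g-f)\,d\mu+Q_\epsilon,\qquad Q_\epsilon=\int w\,\frac{(f-g)^2}{\epsilon+f}\,d\mu. \tag{A.1}$$

By (5), it suffices to show that the first term is $o(\lambda^{-\alpha})$ and that $\liminf\lambda^\alpha Q_\epsilon>0$.

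We have $w(u)=W(u/\lambda)=\int_0^{u/\lambda}W'(t)\,dt$, where $W(t)=(1+t^{-m})^{-2}$ is increasing. Tonelli's theorem, applied to $wg$ and to $wf$, gives

$$\lambda^\alpha\int w(g-f)\,d\mu=\int_0^\infty\{C-(\lambda t)^\alpha T_f(\lambda t)\}\,t^{-\alpha}W'(t)\,dt\;\longrightarrow\;0. \tag{A.2}$$

The limit is by dominated convergence. The factor in braces tends to 0 by (3), it is bounded by (3) and $T_f(0)<\infty$, and $t^{-\alpha}W'(t)=2mt^{m+d-1}/(1+t^m)^3$ is integrable.

For $u\ge\lambda$ we have $g\le\epsilon$, and hence $w\ge1/4$. By (7), there is a constant $M$ such that $f\le Mg\le M\epsilon$ on this range once $\lambda$ is large. Since $\epsilon=\bar C\lambda^{-\alpha-d}$,

$$\lambda^\alpha Q_\epsilon\ge\frac{\lambda^{2\alpha+d}}{4(1+M)\bar C}\int_\lambda^\infty(f-g)^2\,d\mu,$$

which is bounded away from 0 by (8). $\square$

*Proof of Proposition 2:* Regard $P$ as a periodic function on $\mathbb{R}$. For $p\geq0$, put

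$$\Phi(u,p)=\frac{A_d\,\epsilon\,p\,u^{d-1}}{\epsilon u^m+p},\qquad\text{so that}\qquad V_\epsilon(k)=\int_0^\infty\Phi(u,u^mk(u))\,du.$$

The function $\Phi$ is nondecreasing in $p$ and is at most $A_d\epsilon u^{d-1}$. Replacing $u$ by $s\ge u$ multiplies it by a factor between $(s/u)^{-m}$ and $(s/u)^m$.

By (10), $\rho$ increases to $\infty$. For $\theta\in[0,1]$, we can therefore define $s=s_\theta(u)\ge u$ by $\rho(s)=\rho(u)+\theta$. The mean value theorem in the variable $\log u$ gives $\theta=\xi\rho'(\xi)\log(s/u)$ for some $\xi\in[u,s]$. Thus (10), and then (11), show that

$$\frac su\to1\quad\text{and}\quad s'=\frac{\rho'(u)}{\rho'(s)}\to1\qquad\text{as }u\to\infty,\text{ uniformly in }\theta. \tag{A.3}$$

Fix $\eta\in(0,1)$ and let $P_\pm=\max(P\pm\eta,0)$. By (12), (A.3) and $\rho(u)=\rho(s)-\theta$, there is a $u_0$, independent of $\epsilon$ and $\theta$, such that for $u\ge u_0$,

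$$(1-\eta)\,\Phi\big(s,P_-(\rho(s)-\theta)\big)\,s'\le\Phi(u,u^mf(u))\le(1+\eta)\,\Phi\big(s,P_+(\rho(s)-\theta)\big)\,s'.$$

Integrate over $u>u_0$, changing variables to $s$ in the outer terms. This substitution is valid for any one-to-one, everywhere differentiable map of an open interval (Rudin, 1987, Theorem 7.26). The omitted ranges of $u$ and $s$ lie in the fixed interval $[0,s_1(u_0)]$, so they contribute $O(\epsilon)$. Hence, uniformly in $\theta$,

$$(1-\eta)J_-(\theta)-O(\epsilon)\le V_\epsilon(f)\le(1+\eta)J_+(\theta)+O(\epsilon), \tag{A.4}$$

where $J_\pm(\theta)=\int_0^\infty\Phi\big(s,P_\pm(\rho(s)-\theta)\big)\,ds$.

Now average over $\theta$. By Tonelli's theorem and periodicity, $\rho$ drops out, and (4) gives

$$\int_0^1J_\pm(\theta)\,d\theta=\int_0^1\!\!\int_0^\infty\Phi(s,P_\pm(t))\,ds\,dt=K\epsilon^{\alpha/m}\int_0^1P_\pm(t)^{d/m}\,dt.$$

Divide the average of (A.4) by $V_\epsilon(g)=K\bar C^{d/m}\epsilon^{\alpha/m}$. Since $\alpha/m<1$, letting $\epsilon\downarrow0$ and then $\eta\downarrow0$ proves the result. $\square$

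*Proof of Proposition 3:* Suppose (13) holds, so that $T_{|f-g|}(u)\ge2\delta u^{-\alpha}$ for some $\delta>0$ and all large $u$. Choose $L>1$ with $3CL^{-\alpha}\le\delta$. For large $\lambda$, (3) gives $T_{|f-g|}(L\lambda)\le T_f(L\lambda)+T_g(L\lambda)\le\delta\lambda^{-\alpha}$. By the Cauchy–Schwarz inequality and $w\ge1/4$ on $[\lambda,\infty)$,

$$\delta^2\lambda^{-2\alpha}\le\left(\int_\lambda^{L\lambda}|f-g|\,d\mu\right)^2\le4Q_\epsilon\int_\lambda^{L\lambda}(\epsilon+f)\,d\mu.$$

The last integral is at most $\epsilon A_d(L\lambda)^d/d+T_f(\lambda)=O(\lambda^{-\alpha})$, so $\liminf\lambda^\alpha Q_\epsilon>0$. Since (A.1) and (A.2) used only (3), we obtain (9).

Conversely, suppose $u_j^\alpha T_{|f-g|}(u_j)\to0$ for some $u_j\to\infty$. The map $x\mapsto\epsilon x/(\epsilon+x)$ on $[0,\infty)$ takes values in $[0,\epsilon]$ and has Lipschitz constant 1, so

$$|V_\epsilon(f)-V_\epsilon(g)|\le\epsilon A_du_j^d/d+T_{|f-g|}(u_j).$$

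Fix $L>0$ and take $\epsilon=g(Lu_j)$, so that $\lambda=Lu_j$. Dividing by (5) and letting $j\to\infty$ gives

$$\limsup_{\epsilon\downarrow0}\frac{V_\epsilon(f)}{V_\epsilon(g)}\ge1-\frac{A_d}{dKL^d}.$$

As $L$ is arbitrary, (9) fails. $\square$
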